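# Decoys, Bounties, and Records: Optimal Counter-Collusion Contracts with Anonymous Reports

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counter-collusion contracts pay the members of a coalition to betray it. The coalition can answer with a contract that punishes betrayal. We determine exactly how much deterrence survives the best answer, in the following model. An honest client hires $n\ge2$ risk-neutral parties, who can jointly commit an offence that goes unnoticed unless reported. Every offender holds evidence and can report it unobserved. The parties may first sign any collusion contract, which can hold their accounts, file reports itself and burn any amount of collateral, but receives no outside money.

Let $X$ be the total pay of the parties when they are honest. We prove that the supremum of the gains that a finite incentive scheme can deter is the mean of $X$ minus the mean of its $n$-th lower record value. A one-round contract that mixes the reports with a geometric number of decoys approaches this value, and no interactive scheme exceeds it.

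It follows that the probability of fining honest parties has a sharp threshold at $e^{-n}$. With probability $e^{-\alpha n}$ and $\alpha<1$, a stake barely above the gain deters every collusion contract, provided the client funds the bounties. For $\alpha>1$, the stake must be exponentially larger than the gain. We also show that any scheme run independently on enough tasks is defeated by one collusion contract covering them all.

## KEYWORDS

Smart Contract; Collusion; Whistleblowing; Game Theory; Verifiable Computing; Record Values

## 1 INTRODUCTION

Replicated computation, threshold cryptography and multi-server private retrieval all assume that certain parties do not collude. Dong, Wang, Aldweesh, McCorry and van Moorsel [5] proposed to support this assumption with **counter-collusion contracts**. Their client hires two clouds and cross-checks the results. A Prisoner's contract rewards the honest cloud, a Colluder's contract lets the clouds cancel that reward, and a Traitor's contract defeats the Colluder's contract by paying for a report.

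Dong et al. identify the main difficulty as an endless loop of contracts and counter-contracts. Their equilibrium analysis covers one particular Colluder's contract, and they leave counter-collusion contracts in general as future work.

**The Cost of Retaliation** The loop does not stop at the Traitor's contract. Suppose the clouds agree to burn a large collateral from each of them if the client ever raises a dispute. Every betrayal causes a dispute and quiet cheating never does, so the agreement enforces silence at no cost. Kelkar, Ganesh, Partap, Bonneau and Weinberg [12] studied such *smart collusion* in general. They showed that unconditional security is impossible in their model, even with anonymous reports. For $t$ colluders, they gave a protocol that withstands collusion deposits roughly $t$ times its own.

**Problem Statement** We let both sides make their best move. The client chooses an incentive scheme, and the parties then choose a collusion contract with as much collateral as they like. We ask for the largest gain from cheating that the client can deter, and for the risk that honest parties must bear in return.

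**The Idea** Suppose each anonymous report earns a bounty $b$, and the client announces only the number of reports plus a random number of *decoys*. Three observations drive the construction.

- The coalition cannot tell who reported, so transfers among its members cannot discourage all of them at once. It has to destroy about $nb$ per report.
- It cannot tell a report from a decoy, so it also destroys money when everyone is silent. If the number of decoys is geometric, ignoring small counts does not help: members fill any allowance with real reports, and the decoys come on top.
- The client need not react to small counts. It can wait until the count is of order $n$, which decoys alone reach with exponentially small probability.

The coalition therefore ends up punishing itself at counts for which the client imposes no fine.

**Contributions** All results are in the model of Section 3. The positive results need an honest client, risk-neutral parties, evidence in the hands of every colluder, unobservable reports, and no outside money. The negative results concern finite schemes, and collusion contracts that are signed in advance and may hold the parties' accounts.

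Let $q$ be the quantile function of the total honest pay $X$, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1]$. Our main result (Theorem 7.1) is that the supremum of the deterrable gains is

$$\Delta_n(X)=\mathbb E\,q(U_1)-\mathbb E\,q(U_1U_2\cdots U_n).$$

The **Decoy contract** deters every smaller gain, in every Nash equilibrium of every collusion contract. The **Syndicate's contract** makes every larger gain profitable against every scheme, in a sequential equilibrium. Together they settle the loop in this model, with the following consequences.

- *A sharp threshold.* Suppose honest parties may be fined with probability $e^{-\alpha n}$. As $n$ grows, the deterrable gain tends to the whole stake if $\alpha<1$, and to an exponentially small fraction of it if $\alpha>1$ (Corollary 7.2). The first regime needs bounties that are not financed by fines (Proposition 7.3).
- *No composition.* Independent copies of a scheme on $T$ tasks deter a total gain of only $O(\sqrt T)$, for fixed $n$ and a fixed stake per task (Corollary 7.4).
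- *Small constants.* For even $n\ge8$, a deposit and a bounty of four times the gain per party suffice, and honest parties are fined with probability $2^{-n/2}$. A variant never fines an honest coalition and withstands collateral of order $2^{n/2}/n$ times the deposit (Section 8).

## 2 PRELIMINARIES

### 2.1 Games and Equilibria

We use extensive games with perfect recall. In an **$\varepsilon$-equilibrium**, no player can raise its expected payoff by more than $\varepsilon$ through a unilateral deviation. The case $\varepsilon=0$ is a Nash equilibrium. A **sequential equilibrium** consists of strategies and consistent beliefs such that play is optimal at every information set. Every finite game with perfect recall has one [13].

### 2.2 Geometric Noise

Fix $a\in(0,1)$ and put $\lambda=a/(1-a)$. Let $G,G_1,G_2,\dots$ be independent, with $\Pr[G=j]=(1-a)a^j$ for $j\ge0$. For bounded $\varphi$ we have $\mathbb E\varphi(k+G)=(1-a)\varphi(k)+a\,\mathbb E\varphi(k+G+1)$. Equivalently,

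$$\mathbb E\varphi(k+G)=\varphi(k)+\lambda\,\mathbb E[\varphi(k+G+1)-\varphi(k+G)].\tag{1}$$

The sum $G_1+\dots+G_n$ equals $k$ with probability $w_ka^k(1-a)^n$, where $w_k=\binom{k+n-1}{k}$. These coefficients satisfy

$$kw_k=(k+n-1)w_{k-1},\qquad (k+n)w_k=n\sum_{j\le k}w_j.\tag{2}$$

We can realize $G_j$ as $\lfloor\log_aU_j\rfloor$, and then

$$U_j\le a^{G_j}<U_j/a.\tag{3}$$

### 2.3 Records

Let $X$ take finitely many values. Write $F$ for its distribution function and $q(u)=\min\{t:F(t)\ge u\}$.

*Definition 2.1.* The **record mean** of $X$ is $R_n(X)=\mathbb E\,q(U_1\cdots U_n)$, and its **record gap** is $\Delta_n(X)=\mathbb EX-R_n(X)$.

In a sequence of independent copies of $X$, with ties broken at random, the $n$-th term that is lower than all its predecessors has the law of $q(U_1\cdots U_n)$. We have $q(u)\le t$ exactly when $u\le F(t)$, and the $\ln(1/U_j)$ are standard exponentials. Hence

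$$\Delta_n(X)=\int\psi_n(F(t))\,dt,\qquad \psi_n(u)=\Pr\big[1\le\mathrm{Poisson}(\ln\tfrac1u)\le n-1\big],\tag{4}$$

with $\psi_n(0)=0$.

## 3 ADVERSARY MODEL AND ASSUMPTIONS

An honest client hires $n\ge2$ risk-neutral parties. If all of them agree, they can commit an **offence** that brings them a total gain $V>0$. In [5], the offence is to deliver an agreed wrong result, and $V$ is the saved cost of computing. We study only this joint offence. Unilateral cheating is left to cross-checking.

**Schemes** A scheme is a randomized interactive procedure run by the client. Each party has a *named account*. In each round the accounts send messages, and the scheme answers with public and private messages. At the end it pays each account a real amount, which may be negative.

In each round the scheme may also offer finitely many kinds of *anonymous account*, and it may demand evidence of the offence for opening one. Anyone can request any number of them. Requests of the same kind reach the scheme in uniformly random order, with no indication of their origin.

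Schemes are **finite**. The numbers of rounds, possible messages and possible payments are finite, and there is a capacity $M$. If more than $M$ requests of one kind arrive in a round, they are all dropped, and the scheme learns only that this happened. This excludes games that are won by naming the larger integer.

A scheme comes with an *honest protocol* for the named accounts. Its **honest pay** $X$ is the total paid under that protocol. The offence is **silent**: offenders who follow the honest protocol still receive a total distributed as $X$. So the client has no independent audit, as with the lazy client of [5].

**Collusion contracts** Before the scheme starts, the parties may sign a collusion contract. This is a trusted randomized mediator that carries all communication among them. It can talk privately to each party, read public messages, take over the named accounts, run anonymous accounts, and decide whether the offence is committed. It can order transfers and burn money, up to a finite bound that the colluders choose. We impose three restrictions.

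- **Evidence.** If the offence is committed, every party and the contract learn this and obtain evidence, all at the same time and before the scheme collects reports. Evidence can be copied. It does not exist if there was no offence.
- **Hidden accounts.** A party can always run further anonymous accounts on its own. The contract can neither prevent this, nor see these accounts or their income unless the party shows them.
- **No outside money.** In every outcome, the parties' payoffs sum to at most the gain from the offence, if committed, plus the scheme's payments. Dong et al. likewise exclude outside funds.

*Definition 3.1.* A scheme **deters** $V$ if the following holds for every collusion contract. In every Nash equilibrium in which the offence has positive probability, the parties' total expected payoff is less than $\mathbb EX$.

In that case some party earns less than under the honest protocol, and does better by refusing to sign.

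## 4 MONETARY VARIABLES

- $b(y)$: the bounty per report when the count is $y$.
- $g=V/n$: the gain per party.
- $x(y)$: the expected total pay of the named accounts when the count is $y$.
- $S$ and $p$: a scheme has **stake** $S$ and **risk** $p$ if, for some total wage $W$, its honest pay lies in $[W-S,W]$ and equals $W$ with probability at least $1-p$.

Adding a constant to $X$ does not change $\Delta_n(X)$. The client can therefore set $\mathbb EX$ equal to the cost of honest work.

## 5 THE DECOY CONTRACT

### 5.1 The Contract

(1) The contract is signed by the client and the $n$ parties. It specifies $a\in(0,1)$ and, for each integer $y\ge0$, a bounty $b(y)\ge0$ and a finite lottery with mean $x(y)$. For all $y\ge M$, the bounty is zero and the lottery is the same.

(2) Each party posts a deposit covering its share of the lowest possible pay, and the work is carried out.

(3) In one reporting round, anyone may file any number of reports, each from a fresh anonymous account. A report must contain valid evidence. Copies count separately. Let $K$ be the number of reports.

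(4) The client secretly draws the number of decoys $G$, sets $Y=K+G$, and announces $\min(Y,M)$.

(5) The named accounts share equally a total drawn from the lottery for $Y$.

(6) Each report is paid $b(Y)$.

(7) Nothing else that the client visibly does depends on the reports.

If there is no offence, then $K=0$ and no bounty is paid. Clause 3 differs from the Traitor's contract, which pays only the first informant. Here every party always has one more report available, whatever the collusion contract has already made it do.

### 5.2 The Game and Analysis

To everyone except its sender, an extra report looks exactly like an extra decoy. Its effect on the rest of the game is therefore the same whoever sends it. When we add up the $n$ equilibrium conditions, all transfers among the parties cancel, and only the burnt money remains.

**LEMMA 5.1.** *Suppose that, for some $v$ and all $k\ge0$,*

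$$x(k)+k\,b(k)-n\sum_{j\ge1}a^jb(k+j)\le v.\tag{5}$$

*Consider any $\varepsilon$-equilibrium of any collusion contract, and let $\pi$ be the probability of the offence. Then the total expected payoff is at most*

$$(1-\pi)\,\mathbb Ex(G)+\pi(V+v)+n\lambda\varepsilon.$$

The first two terms of (5) are what the coalition collects by filing $k$ reports itself. The third is what it must burn to prevent one more. The size of the collateral does not appear. The next lemma chooses the bounties that balance these terms.

**LEMMA 5.2.** *If $x$ is bounded and nonincreasing, and $v>\mathbb E\,x(G_1+\dots+G_n)$, then some finitely supported $b\ge0$ satisfies (5).*

Honest parties thus face one batch of decoys, while colluders fare as if they faced $n$ batches. Letting $a$ tend to $1$ gives the positive half of the main result.

**THEOREM 5.3.** *If $X$ takes finitely many values and $V<\Delta_n(X)$, then some Decoy contract has honest pay distributed as $X$ and deters $V$.*

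The proofs are in Appendix A.

## 6 THE SYNDICATE'S CONTRACT

Now fix an arbitrary scheme. It may use many rounds, private messages and correlated payments. We build the coalition's answer to it.

### 6.1 The Contract

A **plan** $\sigma$ is a deterministic strategy for running the named accounts and some anonymous accounts after the offence. A **raid** $\rho$ is a deterministic strategy for running anonymous accounts only. Each sees the public messages, together with the messages and payments of its own accounts. We call this its *view*.

Requesting more than $M+1$ accounts of one kind in a round has the same effect as requesting $M+1$. So we may take the sets of plans, raids and views to be finite. Let $Z_\sigma(\xi)$ be the income of plan $\sigma$ at view $\xi$.

(1) The parties hand their named accounts to the contract and post collateral.

(2) The offence is committed.

(3) The contract secretly draws a plan $\sigma$ from a distribution $\mu$ and runs it. It sends the parties no further messages and ignores theirs.

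(4) At the final view $\xi$, it burns $B_\sigma(\xi)\ge0$.

(5) Party $i$ receives $(V+Z_\sigma(\xi)-B_\sigma(\xi))/n+t_i$, where the constants $t_i$ sum to zero.

### 6.2 The Game and Analysis

Let $P_\sigma$ be the law of the view of $\sigma$ when nobody raids, and $Q_{\sigma,\rho}$ its law when one party runs $\rho$. Let $r(\sigma,\rho)$ be the expected income of the raid. Put

$$\gamma(\sigma,\rho)=n\,r(\sigma,\rho)+\langle Q_{\sigma,\rho}-P_\sigma,Z_\sigma\rangle,\qquad \beta_\sigma=\mu_\sigma B_\sigma,$$

where $\langle\cdot,\cdot\rangle$ sums over views. Consider the following linear program in a probability vector $\mu$ and $\beta\ge0$:

$$\begin{aligned}\text{maximize }&\sum_\sigma\big(\mu_\sigma\langle P_\sigma,Z_\sigma\rangle-\langle P_\sigma,\beta_\sigma\rangle\big)\\ \text{subject to }&\sum_\sigma\big(\mu_\sigma\gamma(\sigma,\rho)-\langle Q_{\sigma,\rho}-P_\sigma,\beta_\sigma\rangle\big)\le0\quad\text{for all }\rho.\end{aligned}\tag{6}$$

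The objective is the coalition's expected income after burning. Each constraint says that $n$ times a party's gain from $\rho$ is at most zero.

**LEMMA 6.1.** *For every $\mu$, some $\beta\ge0$ satisfies the constraints of (6).*

**LEMMA 6.2.** *The optimal value $\nu$ of (6) is at least $R_n(X)$.*

The idea behind Lemma 6.2 is that the contract can imitate its own traitors. Duality summarizes the scheme's defence as a single random raid. The contract can run $k$ copies of that raid itself, and anonymity forces all copies to earn the same amount. When we average over $k$ with negative binomial weights, these earnings cancel, whatever the scheme is.

**THEOREM 6.3.** *For every scheme and every $\eta>0$, some Syndicate's contract has a sequential equilibrium in which the offence is committed, nobody raids, and the total expected payoff is at least $V+\nu-\eta\ge V+R_n(X)-\eta$.*

The proofs are in Appendix B.

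## 7 THE FULL GAME

### 7.1 The Exact Value

**THEOREM 7.1.** *Let $n\ge2$, and let $X$ take finitely many values. In the model of Section 3:*

*(a) If $V<\Delta_n(X)$, some scheme with honest pay $X$ deters $V$.*

*(b) If $V>\Delta_n(X)$, no such scheme does. Each admits a collusion contract with a sequential equilibrium in which the offence is certain and every party is strictly better off than under the honest protocol.*

Part (a) is Theorem 5.3. For (b), apply Theorem 6.3 with $\eta<V-\Delta_n(X)$, and choose the $t_i$ to split the surplus equally.

If honest pay is deterministic, as in [5], then $\Delta_n(X)=0$ and no positive gain is deterred.

### 7.2 The Risk to Honest Parties

**COROLLARY 7.2.** *Among schemes with stake $S$ and risk $p$, the supremum of the deterrable gains is $S\max_{0\le u\le p}\psi_n(u)$. For $p=e^{-\alpha n}$ with fixed $\alpha>0$, this quantity is*

- *$(1-o(1))\,S$ as $n\to\infty$, if $\alpha<1$;*
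- *at most $S\,e^{-(\alpha-1-\ln\alpha)n}$, if $\alpha>1$.*

For two clouds, $\psi_2(u)=u\ln(1/u)$. They need a stake of at least $eV$, and of at least $V/(p\ln(1/p))$ when $p\le1/e$. A negligible risk at a moderate stake is thus out of reach for two parties, but is available to a large committee.

The client must be willing to pay for reports that lead to no fine. Call a scheme **self-financing** if no plan has expected income above $\mathbb EX$.

**PROPOSITION 7.3.** *A self-financing scheme with stake $S$ and risk $0<p\le1/e$ deters no gain above $(n-1)\,S\,p\,(2+\ln\ln(1/p))$.*

### 7.3 Many Tasks

**COROLLARY 7.4.** *Suppose the same $n$ parties perform $T$ tasks, each offering a gain $V_0$. Suppose the honest pays for the tasks are independent, and each lies in an interval of length $S$. If $T>nS^2/(2V_0^2)$, then one collusion contract profitably sustains cheating on all the tasks.*

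This holds even if each task is secure on its own. The remedy is one Decoy contract for the whole batch, with a single count and a stake proportional to $T$.

The proofs for Sections 7.2, 7.3 and 8 are in Appendix C.

## 8 PARAMETERS AND COST

### 8.1 Two Explicit Contracts

Let $n\ge8$ be even. The **flat contract** is the following Decoy contract.

- It has $a=1/2$, so there is one decoy on average.
- Each party forfeits a deposit of $4g$ if $Y\ge n/2$.
- Each report earns $4g$ if $Y\le n/2+1$, and nothing otherwise.

**PROPOSITION 8.1.** *The flat contract has risk $2^{-n/2}$ and deters $V=ng$.*

The **strict contract** is the same, except that deposits are forfeited only if $K\ge1$ also holds. It never fines anyone unless an offence took place. By Theorem 7.1 it cannot withstand unlimited collateral, but the limit is exponentially large.

**PROPOSITION 8.2.** *The strict contract deters $V=ng$ against all collusion contracts under which no party can lose more than $L$ relative to its wage, provided that $L<(2^{n/2+1}/n-1)\,g$.*

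| $n$ | Risk of the flat contract | Loss withstood by the strict contract, in deposits |
|---|---|---|
| 32 | $2^{-16}$ | $1023$ |
| 64 | $2^{-32}$ | $3.3\times10^{7}$ |
| 128 | $2^{-64}$ | $7.2\times10^{16}$ |

Table 1: Guarantees with a deposit of four times the gain per party

### 8.2 Overhead and Cost

On honest play, the client pays only wages and checks no evidence. After an offence, the bounties total at most $2V+4g$.

We analyse these contracts as ideal procedures and have not implemented them. A deployment would need an anonymous channel, and payments that hide how many reports were real. Clause 7 is a real restriction: the client cannot visibly correct a result on the strength of one report. The guarantee is that rational parties will not commit the offence.

## 9 RELATED WORK

**Counter-collusion contracts** The question comes from Dong et al. [5]. The closest work is that of Kelkar et al. [12], who introduced smart collusion and proved the impossibility and the linear collateral bound described in Section 1. Theorem 7.1 gives an impossibility of that kind for deterministic honest pay, and the exact value for every other finitely supported distribution. Proposition 8.2 gives an exponential collateral bound. The models differ, since our client secretly adds decoys and funds bounties, so our results do not contradict theirs.

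Rewards for reporting collusion also appear in rollups [21], secret sharing [6, 8] and multi-agent systems [14]. Mouallem et al. [15] prove a tight quadratic bound on the cost to an outsider of bribing $n$ parties not to raise an alert.

**Noise and retaliation** Protecting informants by noise is an established idea. Chassang and Padró i Miquel [3] garble reports to limit the likelihood ratios on which retaliation can be based. Richter and Kusner [20] give differential privacy guarantees for whistleblowers using noisy counts. Ortner and Chassang [16], and von Negenborn and Pollrich [22], hinder collusion through random incentives that create private information. Our noise is a one-sided form of the geometric mechanism [7].

**Moral hazard in teams** Holmström [10] showed why team incentives call for a broken budget. The cost of punishing a team under a noisy signal, and its dependence on likelihood ratios, are due to Radner, Myerson and Maskin [17] and to Abreu, Milgrom and Pearce [1]. Lemma 5.1 turns their argument against the coalition. The linear programming treatment of mediated contracts follows Rahman and Obara [19] and Rahman [18]. To our knowledge, the optimization over all schemes, the imitation argument of Lemma 6.2 and the threshold $e^{-n}$ are new.

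**Other related work** With equality, (5) is a form of Stein's equation for the negative binomial law [2]. The gap $\Delta_2$ is the cumulative entropy of [4], and $\Delta_n$ is a sum of generalized cumulative entropies [11].

## 10 CONCLUSION AND FUTURE WORK

In our model, the contest between counter-collusion contracts and collusion contracts has an exact value, the record gap of the honest pay. One round of anonymous reports with geometric decoys approaches it. For large coalitions, honest parties need bear only an exponentially small risk.

Several settings remain outside our results. A contract might hide the offence from some signatories, or sell the money it would burn to an uninformed outsider. Either would supply a budget breaker in the sense of [10]. Our fines are collective, and protecting innocent members of a partly corrupt committee would take more. We have not treated a dishonest client. Finally, schemes that can stop parties from handing over their accounts may exceed the record gap.

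## A ANALYSIS OF THE DECOY CONTRACT

### Proof of Lemma 5.1

PROOF. Let $\omega$ be the whole history under the equilibrium strategies, up to and including the reporting round. It determines $K$ and the indicator $I$ of the offence, and it is independent of $G$.

For $y\ge K$, let $h_i(y)$ be party $i$'s expected payoff given $\omega$, when the count is $y$ and everyone continues with the equilibrium strategies. Let $H=\sum_ih_i$. The total expected payoff is $\mathbb EH(K+G)$. Since there is no outside money,

$$H(y)\le IV+x(y)+K\,b(y).$$

If $I=0$ then $K=0$, so these histories contribute at most $(1-\pi)\,\mathbb Ex(G)$.

Consider the following deviation by party $i$. If the offence is committed, it files one more report from a fresh account. In all other respects it follows its equilibrium strategy, ignoring that account. The game then proceeds as if there had been one more decoy, and $i$ also collects a bounty. Hence

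$$\mathbb E\big[I\,\big(h_i(K+G+1)-h_i(K+G)+b(K+G+1)\big)\big]\le\varepsilon.$$

Summing over $i$ gives

$$\mathbb E\big[I\,\big(H(K+G+1)-H(K+G)+n\,b(K+G+1)\big)\big]\le n\varepsilon.\tag{7}$$

Apply (1) to $H$, conditionally on $\omega$. Use (7) and the identity $\lambda\,\mathbb Eb(k+G+1)=\sum_{j\ge1}a^jb(k+j)$. We obtain

$$\mathbb E[I\,H(K+G)]\le\mathbb E\Big[I\Big(H(K)-n\sum_{j\ge1}a^jb(K+j)\Big)\Big]+n\lambda\varepsilon.$$

When $I=1$, we have $H(K)\le V+x(K)+Kb(K)$. By (5), the right side is at most $\pi(V+v)+n\lambda\varepsilon$. □

### Proof of Lemma 5.2

PROOF. Define

$$A_k=\sum_{j\le k}w_ja^j(x(j)-v),\qquad s_k=\frac{\max(A_k,0)}{(k+n)w_k}.$$

Set $b(0)=0$ and $b(k)=a^{-k}(s_{k-1}-s_k)$ for $k\ge1$.

*Finite support.* The limit of $A_k$ is $(1-a)^{-n}\big(\mathbb Ex(G_1+\dots+G_n)-v\big)<0$. So $s_k$ and $b(k)$ vanish for large $k$. Telescoping gives $\sum_{j\ge1}a^jb(k+j)=a^{-k}s_k$.

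*Nonnegativity.* Let $k\ge1$. By (2), the denominator of $s_k$ increases with $k$. If $x(k)\le v$, then $A_k\le A_{k-1}$, so $s_k\le s_{k-1}$. If $x(k)>v$, the numbers $a^j(x(j)-v)$ for $j\le k$ are positive and nonincreasing. By (2), $ns_k$ is their average with weights $w_j$, so again $s_k\le s_{k-1}$.

*Condition (5).* Put $A_{-1}=s_{-1}=0$. After subtracting $v$ and multiplying by $a^k$, condition (5) reads

$$a^k(x(k)-v)+k\,s_{k-1}-(k+n)s_k\le0.$$

By (2), $k\,s_{k-1}=\max(A_{k-1},0)/w_k$. The left side therefore equals

$$\big(\min(A_k,0)-\min(A_{k-1},0)\big)/w_k.$$

Since $x$ is nonincreasing, the increments of $A_k$ are positive on an initial segment, possibly empty, and nonpositive afterwards. So $\min(A_k,0)$ is nonincreasing, and (5) holds. □

### Proof of Theorem 5.3

PROOF. Let the lottery for count $y$ be $q(\Theta)$, where $\Theta$ is uniform on $(a^{y+1},a^y]$. Its mean $x(y)$ is nonincreasing in $y$, and for large $y$ the lottery is the constant $\min X$.

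The interval has length $\Pr[G=y]$. So when $K=0$, the variable $\Theta$ is uniform on $(0,1]$ and the pay has the law of $X$. Adding $j$ to the count multiplies $\Theta$ by $a^j$, in law. Hence

$$\mathbb E\,x(G_1+\dots+G_n)=\mathbb E\,q\big(U_1\,a^{G_2+\dots+G_n}\big).$$

The function $q$ is bounded and has finitely many discontinuities. By (3) and bounded convergence, this quantity tends to $R_n(X)$ as $a\to1$.

Since $R_n(X)<\mathbb EX-V$, we can choose $a$ and $v$ with

$$\mathbb Ex(G_1+\dots+G_n)<v<\mathbb EX-V.$$

Take $b$ from Lemma 5.2, and take $M$ large enough for Clause 1. By Lemma 5.1, every Nash equilibrium has total payoff at most $\mathbb EX-\pi(\mathbb EX-V-v)$. This is less than $\mathbb EX$ when $\pi>0$. □

## B ANALYSIS OF THE SYNDICATE'S CONTRACT

We extend $Q$, $r$ and $\gamma$ linearly to random raids $\delta$. Two facts are used throughout.

- A plan run together with $k$ independent copies of $\delta$ is a mixture of plans. The income of each component is a function of the combined view.
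- The copies are exchangeable, because the scheme cannot tell who runs them. If $r_k$ is the expected income of one copy among $k$, then $k|r_k|$ is bounded, because the scheme is finite.

### Proof of Lemma 6.1

PROOF. Suppose the constraints have no solution $\beta\ge0$. By Farkas' lemma, there is a random raid $\delta$ with $Q_{\sigma,\delta}\le P_\sigma$ pointwise for every $\sigma$, and with $\sum_\sigma\mu_\sigma\gamma(\sigma,\delta)>0$. Both laws have total mass one, so $Q_{\sigma,\delta}=P_\sigma$ for every $\sigma$.

Fix $\sigma$, and run it with $k\ge1$ copies of $\delta$. One more copy leaves the law of the combined view unchanged, so $r_{k+1}=r_k$. As $k|r_k|$ is bounded, $r(\sigma,\delta)=r_1=0$. Thus $\gamma(\sigma,\delta)=0$ for every $\sigma$, which is a contradiction. □

### Proof of Lemma 6.2

PROOF. Program (6) is feasible and bounded. By linear programming duality, there are multipliers $y_\rho\ge0$ such that, for every $\sigma$,

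$$\sum_\rho y_\rho(Q_{\sigma,\rho}-P_\sigma)\le P_\sigma,\qquad \langle P_\sigma,Z_\sigma\rangle-\sum_\rho y_\rho\gamma(\sigma,\rho)\le\nu.$$

Put $\lambda=\sum_\rho y_\rho$. If $\lambda=0$, then averaging over the honest protocol gives $\nu\ge\mathbb EX\ge R_n(X)$, since the offence is silent.

Otherwise let $\delta=y/\lambda$ and $a=\lambda/(1+\lambda)$. The two conditions become

$$Q_{\sigma,\delta}\le P_\sigma/a,\tag{8}$$

$$\nu\ge(1+\lambda)\langle P_\sigma,Z_\sigma\rangle-\lambda\langle Q_{\sigma,\delta},Z_\sigma\rangle-\lambda n\,r(\sigma,\delta).\tag{9}$$

Run the honest protocol together with $k$ copies of $\delta$. Let $F_k$ and $m_k$ be the distribution function and the mean of the total pay of the named accounts. Let $r_k$ be the expected income of one copy, with $r_0=0$. Because the offence is silent, $F_0=F$.

Averaging (8) over this mixture of plans gives $F_{k+1}\le F_k/a$. Hence $F_k\le\min(1,a^{-k}F)$. The right side is the distribution function of $q(a^kU_1)$, so

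$$m_k\ge\mathbb E\,q(a^kU_1).\tag{10}$$

Next average (9) over the same mixture. The contract earns $m_k+kr_k$ without a raid, and $m_{k+1}+kr_{k+1}$ with one. The raider earns $r_{k+1}$. Thus, for all $k\ge0$,

$$\nu\ge(1+\lambda)(m_k+kr_k)-\lambda\big(m_{k+1}+(k+n)r_{k+1}\big).\tag{11}$$

Multiply (11) by $w_ka^k(1-a)^n$ and sum over $k$. The weights sum to one, and all series converge absolutely. Note that $1+\lambda=1/(1-a)$.

For $k\ge1$, the coefficient of $r_k$ is

$$a^k(1-a)^{n-1}\big(kw_k-(k+n-1)w_{k-1}\big),$$

which is zero by (2). With $w_{-1}=0$, the coefficient of $m_k$ is

$$a^k(1-a)^{n-1}(w_k-w_{k-1})=\tbinom{k+n-2}{k}a^k(1-a)^{n-1}=\Pr[G_2+\dots+G_n=k].$$

By (10) and (3),

$$\nu\ge\mathbb E\,q\big(U_1a^{G_2+\dots+G_n}\big)\ge\mathbb E\,q(U_1U_2\cdots U_n)=R_n(X).\qquad\square$$

### Proof of Theorem 6.3

PROOF. By Lemma 6.1, program (6) has a feasible point with $\mu$ uniform. Mix a small multiple of it into an optimal point. The result is feasible, has value at least $\nu-\eta$, and has $\mu_\sigma>0$ for all $\sigma$. Set $B_\sigma=\beta_\sigma/\mu_\sigma$.

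A party's unilateral deviations are exactly the raids. So the constraints say that it is a Nash equilibrium for nobody to raid, and its total payoff is at least $V+\nu-\eta$.

It remains to make the equilibrium sequential. Call a public history *expected* if it has positive probability when nobody raids. Add a large constant $\Lambda$ to the burn at every view whose public history is not expected. This leaves the equilibrium payoff unchanged.

Call a party's information set *quiet* if the party has requested no account and the public history is expected. For small $\tau>0$, replace the move at each quiet set by a chance move. It gives probability $\tau$ to each action other than doing nothing, and the rest to doing nothing. Take a sequential equilibrium of this finite game, and then a limit point as $\tau\to0$.

The limit is a consistent assessment of the original game, in which parties do nothing at quiet sets. It is sequentially rational at all other sets, since a party never returns from them to a quiet set.

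Every quiet set is reached with positive probability, so it suffices to check that the limit is a Nash equilibrium. Fix a pure deviation by one party. The others do nothing while the public history is expected. There are two cases.

- The public history stays expected with probability one. Then the deviation is a raid against passive opponents, and it is unprofitable by (6).
- The public history becomes unexpected with positive probability. This probability is bounded below over the finitely many deviations, independently of $\Lambda$ and of later play. Incomes are bounded and burns are nonnegative, so the deviation is unprofitable for large $\Lambda$. □

## C ANALYSIS OF THE CONSEQUENCES

### Proof of Corollary 7.2

PROOF. In (4), the integrand vanishes outside $[W-S,W)$. On that interval $F\le p$, so $\Delta_n(X)\le S\max_{u\le p}\psi_n(u)$. Equality holds when $X$ equals $W-S$ with the maximizing probability $u$, and $W$ otherwise. Now apply Theorem 7.1.

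If $\alpha<1$, a Poisson variable with mean $\alpha n$ lies in $[1,n-1]$ with probability tending to one. If $\alpha>1$, write $u=e^{-\alpha'n}$ with $\alpha'\ge\alpha$. The Chernoff bound gives $\psi_n(u)\le e^{-(\alpha'-1-\ln\alpha')n}$, and this bound decreases in $\alpha'>1$. □

### Proof of Proposition 7.3

PROOF. By Theorem 6.3, it suffices to bound $\mathbb EX-\nu$. We use the notation of the proof of Lemma 6.2. If $\lambda=0$, then $\mathbb EX-\nu\le0$.

Otherwise multiply (11) by $(1-a)a^k$ and sum over $k$. The terms $a^k(m_k+kr_k)$ telescope, which leaves

$$\mathbb EX-\nu\le(n-1)\sum_{k\ge1}a^kr_k.$$

Self-financing and (10) give

$$kr_k\le m_0-m_k\le\int\big(\min(1,a^{-k}F(t))-F(t)\big)\,dt.$$

Only those $t\in[W-S,W)$ with $u=F(t)\in(0,p]$ contribute. Fix such a $t$, and put $\theta=\ln(1/a)$ and $\ell=\ln(1/u)\ge1$. The function $f(s)=(\min(e^{-s},u)-ue^{-s})/s$ is decreasing on $(0,\infty)$. So the contribution of $t$ to $\sum_ka^kr_k$ is at most

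$$\sum_{k\ge1}\theta f(\theta k)\le\int_0^\infty f(s)\,ds\le u\int_0^\ell\frac{1-e^{-s}}s\,ds+\int_\ell^\infty\frac{e^{-s}}s\,ds\le u(2+\ln\ell).$$

The last expression increases in $u$ on $(0,1/e]$. Integrating over $t$ gives the claim. □

### Proof of Corollary 7.4

PROOF. The $T$ schemes together form one scheme. Its gain is $TV_0$, and its honest pay $X$ is the sum of the $T$ pays. Hoeffding's inequality [9] states that $\Pr[X\le\mathbb EX-s]\le e^{-2s^2/(TS^2)}$ for $s\ge0$. Since $F(q(u))\ge u$, it follows that

$$q(u)\ge\mathbb EX-S\sqrt{T\ln(1/u)/2}.$$

We have $\mathbb E\ln(1/(U_1\cdots U_n))=n$, so Jensen's inequality gives $\Delta_n(X)\le S\sqrt{nT/2}$. This is less than $TV_0$ when $T>nS^2/(2V_0^2)$. Apply Theorem 7.1(b). □

### Proof of Proposition 8.1

PROOF. Measure pay relative to the wage, so that $x(y)=-4ng$ for $y\ge n/2$ and $x(y)=0$ otherwise. We check (5) with $v=-(n+4)g$.

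- For $k\le n/2-1$, we have $b(k+1)=b(k+2)=4g$. The left side is at most $(2n-4)g-3ng=v$.
- For $k\ge n/2$, the left side is at most $-4ng+(2n+4)g$. This is at most $v$ because $n\ge8$.

So $V+v=-4g$. The risk is $\Pr[G\ge n/2]=2^{-n/2}$, and $\mathbb EX=-4ng\,2^{-n/2}\ge-2g$. By Lemma 5.1, the total payoff in any Nash equilibrium is at most $\mathbb EX-2g\pi$. □

### Proof of Proposition 8.2

PROOF. Measure pay relative to the wage, so that $X=0$. We repeat the proof of Lemma 5.1, with $H$ defined from the strict contract's outcomes for the reports filed in $\omega$.

An extra report still acts as an extra decoy, except when $K=0$ and $G+1\ge n/2$. Given $\omega$, this exception has probability at most $2^{1-n/2}$. In that event the extra report causes a forfeiture that a decoy would not.

Without the forfeiture, the parties' payoffs sum to at most $V$. With it, they sum to at least $-nL$, not counting the extra bounty. So (7) holds with $n\varepsilon$ replaced by $\pi\,2^{1-n/2}(V+nL)$.

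The bound $H(K)\le V+x(K)+Kb(K)$ still holds with the flat contract's $x$, because the two contracts agree when $K\ge1$ and when $Y=0$. Histories without an offence contribute at most zero. Since $\lambda=1$ and $V+v=-4g$, the total payoff is at most

$$\pi\big(-4g+2^{1-n/2}\,n\,(g+L)\big).$$

This is negative for $\pi>0$ under the stated bound on $L$. □
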